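# SMALL SAMPLES AND SUBEXPONENTIAL ALGORITHMS FOR STOCHASTIC DISCRETE OPTIMIZATION WITH RANDOMLY PERTURBED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample average approximation of a stochastic integer program tends to become harder as scenarios are added, so one would like to exchange one large scenario problem for many small ones. We study this exchange when the linear costs are independently perturbed, with bounded unimodal densities, and the scenario costs satisfy a Lipschitz condition. For $k$ binary variables and fixed density and Lipschitz parameters, the results are as follows. If the Lipschitz data are bounded, then one sample of size $N$ and $\exp(\tilde O(1+k/\sqrt N))$ subproblems produce the exact optimal solution with high probability. Up to logarithmic factors in the exponent, no rule based on $N$ scenarios guarantees a shorter list of candidates. If the feasible set has a pseudopolynomial exact-weight algorithm, and scenarios can be sampled and evaluated efficiently, then the exact optimal solution can be computed with high probability in time $2^{k^{2/3+o(1)}}$. For this, second moments of the Lipschitz data suffice. For the static stochastic knapsack problem with dependent weights, the exponent $2/3$ is optimal under the randomized exponential time hypothesis. The main tool is an isolation theorem showing that random linear equations make the optimal solution sharp.

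**Key words.** stochastic programming, discrete optimization, sample average approximation, smoothed analysis, isolation lemma, stochastic knapsack problem, exponential time hypothesis

**AMS subject classifications.** 90C10, 90C15, 68Q25

## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathcal S}\ \{g(x):=\langle c,x\rangle+f(x)\},\qquad f(x):=\mathbb E\,G(x,W). \tag{1.1}$$

The feasible set $\mathcal S$ is a nonempty subset of $\prod_{i=1}^k\{0,1,\dots,D_i\}$, where each $D_i\ge1$. The random vector $W$ can be sampled, and each $G(x,W)$ is integrable. The sample average approximation (SAA) replaces $g$ by

$$\hat g_N(x):=\langle c,x\rangle+\frac1N\sum_{n=1}^N G(x,W^n),$$

where $W^1,\dots,W^N$ are independent copies of $W$.

Kleywegt, Shapiro, and Homem-de-Mello [14] proved that SAA finds an exact optimal solution once $N$ is large relative to a condition number of the problem. They noted that the effort of minimizing $\hat g_N$ often grows exponentially with $N$. They therefore proposed to solve many small SAA problems and to choose among the resulting candidates with a large evaluation sample. They also showed by example that this scheme can miss the optimal solution forever, and they closed by asking how the complexity of the SAA problem depends on $N$.

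In their knapsack experiments, randomly generated instances were far better conditioned than instances designed to be hard. We follow this lead, but we let only the linear costs be random, as in smoothed analysis [2]. The set $\mathcal S$, the function $G$, and the distribution of $W$ are fixed first. Then $c$ is drawn and revealed to the decision maker. Throughout, $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th unit vector.

**Assumption (A).** The costs $c_1,\dots,c_k$ are independent of each other and of the scenarios, and $c_i$ has a unimodal density bounded by $\phi_i$.

**Assumption (B).** There is a matrix $T(w)$, with $k$ columns and any number of rows, such that

$$|G(x,w)-G(y,w)|\le\|T(w)(x-y)\|\quad(x,y\in\mathcal S),\qquad \max_i\ \mathbb E\|T(W)e_i\|^2\le L^2 .$$

We put

$$D:=\sum_i D_i,\qquad \Phi:=\sum_i\phi_iD_i .$$

Assumption (A) allows uniform or normal perturbations of any nominal costs. Assumption (B) requires neither convexity of $G$ nor independence of the components of $W$. It holds with $T(w)=w^{\mathsf T}$ for the penalty $[\langle w,x\rangle-q]^+$ in the knapsack and shortest path models of [14]. It also tolerates jumps, as in the integer recourse cost $\lceil\langle w,x\rangle-q\rceil^+$. Indeed, distinct integer points are at distance at least one, so a bounded additive term can be absorbed by rescaling $T$ and appending a multiple of the identity matrix.

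We prove three results. To describe them, take binary variables and bounded $L$ and $\phi_i$, so that $L\Phi=O(k)$. The notation $\tilde O$ hides logarithmic factors.

1. *Scenarios can be exchanged for subproblems.* Suppose that the columns of $T(w)$ have norm at most $L$. Partition $\mathcal S$ by random linear equations into $\exp(\tilde O(1+k/\sqrt N))$ cells, and minimize the same function $\hat g_N$ over each cell. With high probability one of the minimizers is the exact solution of (1.1) (Theorem 2.4). The exponent is optimal, up to logarithmic factors, among all rules that see $N$ scenarios (Proposition 2.5).

2. *The exchange leads to a subexponential algorithm.* Suppose that one linear equation over $\mathcal S$ can be solved in pseudopolynomial time, and that scenarios can be sampled and evaluated efficiently. Then (1.1) can be solved exactly, with high probability, in time $\exp(\tilde O(k^{2/3}))$ (Theorem 3.2). The candidates are generated from only $\tilde O(k^{2/3})$ scenarios, fewer than the number of variables.

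3. *The exponent $2/3$ is optimal.* Under the randomized exponential time hypothesis, no algorithm improves it for the knapsack model of [14] with dependent weights (Theorem 4.1). For that model with $k^\rho$ listed scenarios, the best running time is $2^{k^{\min\{\rho,2/3\}+o(1)}}$ (Corollary 4.2). Thus the cost of a scenario problem grows exponentially with $N$ until $N\approx k^{2/3}$, and on this scale it then stops growing.

The worst-case sample complexity of Lipschitz stochastic integer programs over a box was determined by Cheng, Zheng, Molinaro, and Basu [6]. It is linear in the dimension. Dynamic programming over that many scenarios is no faster than enumeration. Approximation schemes for related stochastic knapsack and path problems, such as those of Li and Yuan [16] and De [7], rely on independent weights.

The isolation lemma of Mulmuley, Vazirani, and Vazirani [19] and its extension by Beier and Vöcking [2] turn pseudopolynomial algorithms into smoothed polynomial ones. In the knapsack model this handles a fixed number of scenarios. Friedlander [11] studies the sharpness of the optimal vertex of a 0–1 polytope under perturbed costs. Dey, Dubey, and Molinaro [8] and Borst, Dadush, Huiberts, and Tiwari [3] analyze branch and bound, and Dey, Molinaro, and Xu [9] analyze dual decomposition for two-stage packing problems. In those three works the constraint data are random as well. We know of no earlier $2^{o(k)}$ bound for the models above with an arbitrary scenario distribution.

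Several ideas in the proofs are borrowed. Isolation by random equations goes back to Valiant and Vazirani [22]. The translation argument in Proposition 2.1 is a continuous relative of Ta-Shma's proof of the isolation lemma [21]. Proposition 2.2 uses a weighted form of the Wills functional [23]. We pass from Gaussian width to random kernels as in Gordon's theorem [12], using Mendelson's small-ball method [18]. The reduction in section 4 is in the spirit of the discrepancy lower bounds of Charikar, Newman, and Nikolov [5].

Section 2 proves the isolation theorem and the exchange between scenarios and subproblems. Section 3 develops the algorithm, section 4 determines the complexity of the knapsack model, and section 5 discusses limitations.

## 2. Convergence results

Assumption (A) is in force from now on. Two solutions tie only when $c$ lies in a hyperplane, so with probability one (1.1) has a unique optimal solution $x^*$. Write

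$$\Delta(y):=g(y)-g(x^*).$$

Probabilities refer jointly to $c$, the scenarios, and any auxiliary randomization. We often use that $\|u\|_1\le\|u\|^2$ for integer vectors $u$. In sections 2.1 and 2.2, $f$ may be any real function on $\mathcal S$.

### 2.1. Stationary solutions and nearly optimal solutions

For $\eta>0$, call $x\in\mathcal S$ *$\eta$-stationary* if

$$g(x)\le g(y)+\eta\|y-x\|^2\quad\text{for all }y\in\mathcal S .$$

**Proposition 2.1.** *The expected number of $\eta$-stationary solutions is at most $e^{2\eta\Phi}$.*

*Proof.* Let $C_x$ be the set of $b\in\mathbb R^k$ for which $x$ minimizes $f(y)+\eta\|y\|^2+\langle b,y\rangle$ over $y\in\mathcal S$. Distinct sets $C_x$ intersect in null sets. Expanding the square shows that $x$ is $\eta$-stationary exactly when $c-2\eta x\in C_x$. If $p_i$ is the density of $c_i$, the expected number is therefore

$$\sum_{x\in\mathcal S}\int_{C_x}\prod_i p_i(b_i+2\eta x_i)\,db\ \le\ \prod_i\int_{\mathbb R}\max_{z\in\{0,\dots,D_i\}}p_i(t+2\eta z)\,dt .$$

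Let $t_i$ be a mode of $p_i$. The last integrand is at most $p_i(t+2\eta D_i)$ for $t<t_i-2\eta D_i$, and at most $p_i(t)$ for $t>t_i$. These two regions together contribute at most $1$. The remaining interval contributes at most $2\eta D_i\phi_i$. Finally, $\prod_i(1+2\eta D_i\phi_i)\le e^{2\eta\Phi}$. □

Every solution with $\Delta(x)\le\varepsilon$ is $\varepsilon$-stationary. Hence we recover a form of the usual isolation lemma:

$$\mathbb P\big(\Delta(y)\le\varepsilon\text{ for some }y\ne x^*\big)\le e^{2\varepsilon\Phi}-1. \tag{2.1}$$

This is informative only for $\varepsilon$ of order $1/\Phi$ or less. For larger tolerances, Proposition 2.1 still controls the geometry of the nearly optimal solutions. For $R>0$ define

$$K_R:=\{y-x^*:\ y\in\mathcal S,\ \|y-x^*\|^2\le R,\ \Delta(y)\le\eta R\},\qquad \omega_R:=\mathbb E_Z\max_{u\in K_R}\langle Z,u\rangle ,$$

where $Z$ is an independent standard normal vector. The Gaussian width $\omega_R$ is a function of $c$.

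**Proposition 2.2.** *For all $\eta,R,h>0$,*

$$\mathbb P\big(\omega_R\ge\sqrt{hR}\big)\le\exp(2\eta\Phi-h/4).$$

*Proof.* Put $a:=\frac12\sqrt{h/R}$ and $\beta:=a^2/(2\eta)$, and consider

$$\Psi(c):=\mathbb E_Z\max_{y\in\mathcal S}\exp\Big(a\langle Z,y-x^*\rangle-\frac{a^2}{2}\|y-x^*\|^2-\beta\Delta(y)\Big).$$

Restricting the maximum to $y-x^*\in K_R$ and applying Jensen's inequality gives $\Psi\ge\exp(a\omega_R-a^2R)$. Thus $\omega_R\ge\sqrt{hR}$ implies $\Psi\ge e^{h/4}$. By Markov's inequality it remains to prove that $\mathbb E\Psi\le e^{2\eta\Phi}$.

Let $\gamma$ be the density of $Z$. Completing the square and translating by $ax^*$, we get

$$\Psi(c)=\int\max_{y\in\mathcal S}\gamma(z-ay)e^{-\beta\Delta(y)}\,dz .$$

Split the integral according to the maximizing $y$. Since $e^{-\beta\Delta(y)}\le1$,

$$\Psi(c)\le\sum_{y\in\mathcal S}\mathbb P_Z\big(y\text{ attains the maximum at }z=ay+Z\big). \tag{2.2}$$

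The event in (2.2) says that for every $y'\in\mathcal S$,

$$\tfrac12\|Z\|^2+\beta g(y)\le\tfrac12\|Z+a(y-y')\|^2+\beta g(y'),$$

or equivalently,

$$g(y)-\frac a\beta\langle Z,y\rangle\le g(y')-\frac a\beta\langle Z,y'\rangle+\eta\|y-y'\|^2 .$$

So $y$ is $\eta$-stationary for the problem in which $f$ is replaced by $f-(a/\beta)\langle Z,\cdot\rangle$. Take the expectation of (2.2) over $c$ and apply Proposition 2.1 for each fixed $Z$. □

### 2.2. Sharpness on a random cell

We recall three standard facts. By *signs* we mean independent random variables uniform on $\{-1,1\}$.

First, let $\xi,\xi^1,\dots,\xi^n$ be independent and identically distributed bounded random vectors, and let $K$ be a bounded set. Let $\theta$ be 1-Lipschitz with $\theta(0)=0$, and let $F$ be convex and nondecreasing. Symmetrization and contraction (see [4, Chapter 11] and [15, Chapter 4]) give

$$\mathbb E F\Big(\sup_{u\in K}\sum_{j=1}^n\big[\mathbb E\theta(\langle\xi,u\rangle)-\theta(\langle\xi^j,u\rangle)\big]\Big)\le\mathbb E F\Big(2\sup_{u\in K}\Big\langle\sum_{j=1}^n\epsilon_j\xi^j,u\Big\rangle\Big), \tag{2.3}$$

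where the $\epsilon_j$ are signs.

Second, a vector $\epsilon$ of signs satisfies

$$\mathbb E\langle\epsilon,u\rangle^2=\|u\|^2,\qquad \mathbb E\langle\epsilon,u\rangle^4\le3\|u\|^4,\qquad \mathbb E|\langle\epsilon,u\rangle|\ge\|u\|/\sqrt3 . \tag{2.4}$$

The last inequality follows from the first two by Hölder's inequality.

Third, if changing one of $n$ independent arguments changes a function $Y$ by at most $b$, then $\mathbb P(Y\ge\mathbb EY+t)\le\exp(-2t^2/(nb^2))$. This is the bounded differences inequality [4, Theorem 6.2].

Let $A$ be an $m\times k$ matrix of signs, independent of $c$. The nonempty sets of the form $\{x\in\mathcal S:Ax=z\}$ are called *cells*. Each coordinate of $Ax$ takes at most $D+1$ values, so there are at most $(D+1)^m$ cells.

**Theorem 2.3.** *Suppose that Assumption* (A) *holds, and let $\eta>0$. With probability at least $1-4D\exp(2\eta\Phi-m/1700)$,*

$$g(y)-g(x^*)>\eta\|y-x^*\|^2\quad\text{for all }y\in\mathcal S\setminus\{x^*\}\text{ with }Ay=Ax^*. \tag{2.5}$$

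Thus, beyond the first $O(\log D)$ equations, each equation adds a constant multiple of $1/\Phi$ to the guaranteed sharpness of the minimum. This holds for every feasible set and every $f$.

*Proof.* Suppose that $y$ violates (2.5), and put $u:=y-x^*$. Since $1\le\|u\|^2\le D^2$, we have $R/2<\|u\|^2\le R$ for one of the values $R=2^l$ with $0\le l\le\lceil2\log_2D\rceil$. There are at most $2D$ such values. For this $R$ we have $u\in K_R$ and $Au=0$. We fix $R$ and bound the probability that such a vector $u$ exists.

Condition on $c$, and suppose that

$$\omega_R<\sqrt{mR/(128\pi)}. \tag{2.6}$$

Let $a^1,\dots,a^m$ be the rows of $A$, let $\theta(t):=\min\{|t|,\sqrt R\}$, and put

$$Y:=\max_{v\in K_R}\sum_{j=1}^m\big[\mathbb E\theta(\langle a^j,v\rangle)-\theta(\langle a^j,v\rangle)\big].$$

For $t\ge0$ we have $\min\{\sqrt t,1\}\ge t-t^2/4$. Hence, for any fixed $v$ with $r:=\|v\|^2/R\in[1/2,1]$, (2.4) gives

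$$\mathbb E\theta(\langle a^j,v\rangle)\ge\sqrt R\,(r-3r^2/4)\ge\sqrt R/4 .$$

The existence of $u$ therefore forces $Y\ge m\sqrt R/4$.

On the other hand, (2.3) and the symmetry of the rows give

$$\mathbb EY\le2\,\mathbb E\max_{v\in K_R}\Big\langle\sum_j a^j,v\Big\rangle\le2\sqrt{\pi/2}\,\sqrt m\,\omega_R\le m\sqrt R/8 .$$

For the middle inequality, multiply each entry of $A$ by the absolute value of an independent standard normal variable and apply Jensen's inequality. Changing one row changes $Y$ by at most $\sqrt R$. So under (2.6), the conditional probability that $Y\ge m\sqrt R/4$ is at most $e^{-m/32}$.

By Proposition 2.2, (2.6) fails with probability at most $\exp(2\eta\Phi-m/(512\pi))$. Since $512\pi<1700$, each value of $R$ contributes at most $2\exp(2\eta\Phi-m/1700)$. Summing over $R$ completes the proof. □

For $\alpha\in(0,1)$, we write from now on

$$\ell:=\log(4D/\alpha),\qquad m(\eta):=\lceil1700(2\eta\Phi+\ell)\rceil . \tag{2.7}$$

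With $m=m(\eta)$ rows, (2.5) holds with probability at least $1-\alpha$.

### 2.3. Sample size and number of subproblems

Consider the subproblems

$$\min\{\hat g_N(x):\ x\in\mathcal S,\ Ax=z\}, \tag{2.8}$$

one for each cell, all based on the same sample.

We use Maurer's vector contraction inequality [17]. Let $h_n$ be real functions and $\psi_n$ vector functions on a finite set, with $|h_n(u)-h_n(v)|\le\|\psi_n(u)-\psi_n(v)\|$. Then, for signs $\epsilon_n$ and vectors of signs $\epsilon^n$,

$$\mathbb E\max_u\sum_n\epsilon_nh_n(u)\le\sqrt2\,\mathbb E\max_u\sum_n\langle\epsilon^n,\psi_n(u)\rangle . \tag{2.9}$$

**Theorem 2.4.** *Suppose that Assumptions* (A) *and* (B) *hold, with $\|T(w)e_i\|\le L$ for all $w$ and $i$. For any $N\ge1$, let $\eta:=6L\sqrt{\ell/N}$ and $m:=m(\eta)$. Then, with probability at least $1-2\alpha$, $x^*$ is the unique optimal solution of one of the subproblems* (2.8). *Their number $M$ satisfies*

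$$\log M\le C\Big(L\Phi\sqrt{\ell/N}+\ell\Big)\log(D+1),$$

*where $C$ is a universal constant.*

*Proof.* The bound on $M$ follows from $M\le(D+1)^m$.

Condition on $c$. For $x^*+u\in\mathcal S$ put $H_u(w):=G(x^*+u,w)-G(x^*,w)$. For each $j\in\{1,\dots,D\}$ that occurs as $\|u\|_1$, let

$$Y_j:=\max_{\|u\|_1=j}\ \frac1N\sum_{n=1}^N\big[\mathbb EH_u(W)-H_u(W^n)\big].$$

Symmetrization and (2.9) give

$$\mathbb EY_j\le\frac{2\sqrt2\,j}{N}\,\mathbb E\Big\|\sum_nT(W^n)^{\mathsf T}\epsilon^n\Big\|_\infty\le4jL\sqrt{\frac{\log(2k)}N}.$$

In the last step, given the sample, each coordinate is a weighted sum of signs with variance at most $NL^2$. The expected largest absolute value is therefore at most $L\sqrt{2N\log(2k)}$.

Since $|H_u|\le jL$, the bounded differences inequality shows that $Y_j$ exceeds its mean by $jL\sqrt{2\ell/N}$ with probability at most $e^{-\ell}\le\alpha/D$. Hence, with probability at least $1-\alpha$, we have $Y_j\le\eta j$ for all $j$. In that case

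$$\hat g_N(y)-\hat g_N(x^*)\ge\Delta(y)-\eta\|y-x^*\|_1\quad\text{for all }y\in\mathcal S .$$

When (2.5) also holds, the right-hand side is positive for every other point in the cell of $x^*$. □

The quantity $L\Phi/\sqrt N$ cannot be replaced by one of smaller order, whatever method produces the candidates.

**Proposition 2.5.** *Let $\mathcal S=\{0,1\}^k$ and $G(x,w)=\langle w,x\rangle$, and let the $c_i$ be uniform on $[0,1/\phi]$, so that $\Phi=k\phi$. For every rule that maps $c$ and $N$ scenarios to a list of at most $M$ solutions, there is a distribution of $W$ on $\{-L,L\}^k$ for which*

$$\mathbb P(x^*\text{ is in the list})\le M\exp\Big(-\tfrac1{12}\min\{k,\ L\Phi/\sqrt N\}\Big).$$

*Proof.* Put $\nu:=1/(2\sqrt N)$ and draw signs $\sigma_1,\dots,\sigma_k$. Given these, let the $W_i\in\{-L,L\}$ be independent with means $\sigma_i\nu L$. When $c_i<\nu L$, we have $x_i^*=1$ exactly if $\sigma_i=-1$.

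The two possible laws of the $N$ observations of $W_i$ have relative entropy

$$N\nu\log\frac{1+\nu}{1-\nu}\le3N\nu^2=\frac34 .$$

By Pinsker's inequality, every guess of $\sigma_i$ is wrong with probability at least $(1-\sqrt{3/8})/2>1/6$. So the best guess of $x_i^*$ is right with probability at most $1-\frac16\min\{1,\phi\nu L\}$.

The $k$ coordinate experiments are independent. Hence the largest posterior probability of a value of $x^*$ has expectation at most $(1-\frac16\min\{1,\phi\nu L\})^k$. A list has at most $M$ times this probability of containing $x^*$. This proves the bound on average over $\sigma$, and therefore for some $\sigma$. □

## 3. Algorithm design

Theorem 2.4 suggests how to choose $N$. If a subproblem costs $\exp(\tilde O(N))$, the total effort is $\exp(\tilde O(N+L\Phi/\sqrt N))$, which is smallest near $N=(L\Phi)^{2/3}$. This section turns that calculation into an algorithm. We first show that independent replications cannot take the place of the partition.

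### 3.1. Replication

The example in [14, section 3.2] shows that a small sample may have no chance of producing $x^*$. This remains possible with random costs and bounded $G$, up to almost $k^2$ scenarios.

*Example.* Let $k$ be even, let $\mathcal S=\{0,1\}^k$, and split $x$ into halves $x'$ and $x''$. Let $W$ be uniform on $\{0,1\}^{k/2}$. Define $G(x,w):=0$ if $x'=0$, and

$$G(x,w):=(-1)^{\|x''\|_1+\langle x',w\rangle}\quad\text{otherwise}.$$

Then $f\equiv0$, and (B) holds with $T=2I$. For costs uniform on $[0,1]$ we have $x^*=0$.

Suppose that $j:=\lceil\log_2(2N)\rceil\le k/2$. Let $J$ consist of the $j$ cheapest coordinates in the first half, and let $i$ be the cheapest coordinate in the second half. The total cost of these $j+1$ coordinates has expectation at most $4j^2/k$.

For an arbitrary sample, put $\chi(x'):=N^{-1}\sum_n(-1)^{\langle x',W^n\rangle}$. The average of $\chi^2$ over the vectors supported in $J$ equals the fraction of pairs $(n,n')$ for which $W^n$ and $W^{n'}$ agree on $J$. This fraction is at least $1/N$, and the zero vector contributes at most $1/(2N)$ to the average. So some nonzero $x'$ supported in $J$ has $|\chi(x')|\ge(2N)^{-1/2}$. By setting coordinate $i$ to $0$ or $1$, we make the sample average of $G$ at most $-(2N)^{-1/2}$.

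By Markov's inequality, with probability at least $1-4j^2\sqrt{2N}/k$ over $c$, no sample of size $N$ makes $x^*$ optimal. This probability tends to one whenever $N=o(k^2/\log^4k)$.

### 3.2. Compression of scenarios

To compare solutions within a cell, it is enough to keep one linear form from each scenario. Clipping its coefficients removes the need for bounded data.

Let $\xi:=T(W)^{\mathsf T}\epsilon$, where $\epsilon$ is an independent vector of signs. Then $\mathbb E\xi_i^2\le L^2$. Put

$$s:=L\sqrt{\ell/N},\qquad \tau:=L\sqrt{N/\ell}.$$

Let $\bar\xi$ be the coordinatewise projection of $\xi$ onto $[-\tau,\tau]$, and let $\bar\xi^1,\dots,\bar\xi^N$ be independent copies of $\bar\xi$.

**Proposition 3.1.** *Under Assumption* (B), *with probability at least $1-\alpha$, all $x,y\in\mathcal S$ satisfy*

$$|f(y)-f(x)|\le\frac2N\sum_{n=1}^N|\langle\bar\xi^n,y-x\rangle|+10s\|y-x\|_1. \tag{3.1}$$

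*Proof.* We have $\mathbb E|\xi_i-\bar\xi_i|\le L^2/\tau=s$. For $u=y-x$, Assumption (B) and (2.4) therefore give

$$|f(y)-f(x)|\le\mathbb E\|T(W)u\|\le2\,\mathbb E|\langle\xi,u\rangle|\le2\,\mathbb E|\langle\bar\xi,u\rangle|+2s\|u\|_1. \tag{3.2}$$

Let

$$Y:=\sup_{\|v\|_1\le1}\sum_{n=1}^N\big[\mathbb E|\langle\bar\xi,v\rangle|-|\langle\bar\xi^n,v\rangle|\big].$$

Apply (2.3) with $F(t)=e^{t/(2\tau)}$. Since $\cosh t\le1+t^2$ for $|t|\le1$,

$$\mathbb Ee^{Y/(2\tau)}\le2\sum_{i=1}^k\big[\mathbb E\cosh(\bar\xi_i/\tau)\big]^N\le2k\,e^{NL^2/\tau^2}=2k\,e^{\ell}.$$

Hence $\mathbb P(Y>4\tau\ell)\le2ke^{-\ell}\le\alpha$. As $4\tau\ell/N=4s$, (3.1) follows from (3.2) by homogeneity. □

### 3.3. Algorithm

We need the following access to the feasible set.

**Assumption (C).** Given an integer vector $a$ and an integer $t$, one can find $x\in\mathcal S$ with $\langle a,x\rangle=t$, or determine that none exists, in time polynomial in $D$, $\|a\|_\infty$, and $|t|$.

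Dynamic programming gives (C) for the full box and for paths in acyclic networks. It also holds for spanning trees [1]. For perfect matchings there is a randomized algorithm [19], whose error probability can be made negligible by repetition.

**Partition Algorithm.** The inputs are $c$, $\alpha$, and the bounds $L$ and $\Phi$.

1. Set $N:=\lceil(L\Phi)^{2/3}\ell^{1/3}\rceil$ and $\eta:=13s$. Draw a matrix $A$ of signs with $m(\eta)$ rows, and draw $\bar\xi^1,\dots,\bar\xi^N$.
2. Round $c/s$ and each $\bar\xi^n/s$ to integer vectors, with error at most $1$ in each coordinate. Append these $N+1$ rows to $A$, and call the resulting matrix $B$.
3. For each value taken by $Bx$ on $\mathcal S$, find one solution with that value. These solutions are the candidates. Let $M$ be their number and $x^0$ one of them.
4. Put $\varepsilon:=\alpha/(4\Phi)$. Draw $\lceil8\log(M/\alpha)\rceil$ new batches of $\lceil16L^2D^2/\varepsilon^2\rceil$ scenarios each. For every candidate $x$, estimate $g(x)-g(x^0)$ by the median of its batch averages. Return a candidate with the smallest estimate.

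**Theorem 3.2.** *Under Assumptions* (A) *and* (B), *the Partition Algorithm returns $x^*$ with probability at least $1-4\alpha$.*

*Suppose in addition that* (C) *holds, that $W$ can be sampled and $G$ and $T$ evaluated in time $k^{O(1)}$, and that $D$, $\Phi$, $L$, $1/L$, $1/\alpha$, and the realized $\|c\|_\infty$ are at most $k^{O(1)}$. Then the algorithm uses $k^{O(1)}$ scenarios in total and runs in time*

$$\exp\Big(O\big((L\Phi)^{2/3}\log^{4/3}k+\log^2k\big)\Big). \tag{3.3}$$

*Proof.* With probability at least $1-2\alpha$, both (2.5) and (3.1) hold. Let $y$ be the candidate with $By=Bx^*$, and put $u:=y-x^*$. Then $Au=0$. The rounded rows also annihilate $u$, so

$$|\langle c,u\rangle|\le s\|u\|_1,\qquad |\langle\bar\xi^n,u\rangle|\le s\|u\|_1\quad(n=1,\dots,N).$$

By (3.1), $\Delta(y)\le13s\|u\|_1\le\eta\|u\|^2$. Now (2.5) forces $y=x^*$. So $x^*$ is a candidate.

By (2.1), all other solutions have $\Delta>\varepsilon$, except with probability at most $e^{\alpha/2}-1\le\alpha$. By (B) and Minkowski's inequality, $G(x,W)-G(x^0,W)$ has variance at most $L^2D^2$. Chebyshev's inequality shows that a batch average errs by more than $\varepsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\alpha/M$. If no median errs by more than $\varepsilon/2$, step 4 selects $x^*$. The total failure probability is at most $4\alpha$.

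For the running time, note that $s\Phi\le(L\Phi)^{2/3}\ell^{1/3}$. So $B$ has

$$p=O\big((L\Phi)^{2/3}\ell^{1/3}+\ell\big)$$

rows. Its entries are at most $1+\max\{\tau,\|c\|_\infty\}/s$ in absolute value. Thus $Bx\in\{-Q,\dots,Q\}^p$ for an integer $Q=k^{O(1)}$. For $z$ in this box, uniqueness of balanced expansions in base $2Q+1$ makes $Bx=z$ equivalent to the single equation

$$\sum_{j=1}^p(2Q+1)^{j-1}(Bx)_j=\sum_{j=1}^p(2Q+1)^{j-1}z_j .$$

Step 3 therefore needs $(2Q+1)^p$ calls to (C), each taking time $k^{O(p)}$. Step 4 uses $k^{O(1)}$ scenarios and takes time $Mk^{O(1)}$. Since $\ell=O(\log k)$, this gives (3.3). □

## 4. The resource allocation problem

We now turn to the static stochastic knapsack problem

$$\max_{x\in\{0,1\}^k}\ \Big\{\langle r,x\rangle-4\,\mathbb E\big[\langle W,x\rangle-q\big]^+\Big\}. \tag{4.1}$$

The random instances in [14] use this penalty and independent rewards uniform on $(10,20)$. Problem (4.1) has the form (1.1) with $c=-r$ and $T(w)=4w^{\mathsf T}$. With those rewards, Theorem 3.2 solves it in time $\exp(\tilde O(k^{2/3}))$ for every efficiently samplable joint distribution of the weights with bounded second moments.

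More generally, rewards uniform on $(20-10k^{-\zeta},20)$ have $\Phi=k^{1+\zeta}/10$, and the time is $\exp(\tilde O(k^{2(1+\zeta)/3}))$. We show that this exponent is optimal for all rational $\zeta\in[0,1/2]$. At $\zeta=1/2$ it reaches the exponent of enumeration.

### 4.1. A lower bound

The randomized exponential time hypothesis (rETH) asserts that, for some $\lambda_0>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{\lambda_0n})$. We use the following standard consequence of the sparsification lemma [13], Dinur's quasilinear PCP theorem [10], and the reduction to bounded occurrences [20].

**Gap satisfiability.** *There are constants $\delta>0$ and $d\ge4$ with the following property. Consider formulas in conjunctive normal form with $n$ clauses, at most three variables per clause, and at most $d$ clauses per variable. Under rETH, for no $\nu>0$ can a bounded-error algorithm running in time $2^{O(n^{1-\nu})}$ distinguish satisfiable formulas from those in which every assignment violates at least $\delta n$ clauses.*

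An algorithm for (4.1) may read the rewards to any precision it requests.

**Theorem 4.1.** *Assume rETH. Fix rational numbers $0\le\zeta\le1/2$ and $0<\nu<\rho\le2(1+\zeta)/3$. Let the rewards be independent and uniform on $(20-10k^{-\zeta},20)$. No randomized algorithm running in time $2^{O(k^{\rho-\nu})}$ solves* (4.1) *with probability at least $1/2$ for every $q$ and every uniform distribution on a list of at most $k^\rho$ scenarios in $[9,11]^k$.*

*Proof.* Suppose that such an algorithm exists. Take a formula as above, in which every variable occurs. Let $n_0\le4n$ be the number of clauses plus the number of variables.

*Step 1: equations.* Introduce two *types*, $v$ and $\bar v$, for each variable $v$. Introduce a type $(C,\pi)$ for each clause $C$ and each satisfying assignment $\pi$ of its variables. There are at most $13n$ types. For a vector $z$ indexed by types, impose for every clause $C$ the equations

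$$\sum_\pi z_{C,\pi}=1,\qquad \sum_{\pi:\,\pi(v)=1}z_{C,\pi}-z_v=0\quad(v\text{ a variable of }C).$$

Write this system as $\Lambda z=b$. It has at most $4n$ rows, each column of $\Lambda$ has $\ell_1$ norm at most $d$, and $b$ consists of $n$ ones and otherwise zeros. The columns of the types $\bar v$ are zero.

A satisfying assignment gives a 0–1 solution with exactly $n_0$ ones, using $\bar v$ when $v$ is false. Conversely, given a nonnegative integer vector $z$, declare $v$ true when $z_v\ge1$. This assignment satisfies every clause whose equations all hold. So if every assignment violates at least $\delta n$ clauses, then

$$\|\Lambda z-b\|\ge\sqrt{\delta n}\quad\text{for all nonnegative integer }z. \tag{4.2}$$

*Step 2: scenarios.* Draw $N_0:=20000n$ vectors of signs $h^1,\dots,h^{N_0}$, with coordinates indexed by the rows of $\Lambda$. By (2.3),

$$\mathbb E\sup_{\|u\|=1}\Big[\mathbb E|\langle h^1,u\rangle|-\frac1{N_0}\sum_j|\langle h^j,u\rangle|\Big]\le2\sqrt{4n/N_0}<0.03,$$

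and the same bound holds with the supremum over $\|u\|\le1$, which is nonnegative. By (2.4) and Markov's inequality, with probability at least $0.9$,

$$\frac1{N_0}\sum_j|\langle h^j,u\rangle|\ge\frac{\|u\|}4\quad\text{for all }u. \tag{4.3}$$

Let $k:=\lceil(C_0n)^{1/\rho}\rceil$, where $C_0\ge40000$ is a constant chosen below. Distribute the $k$ items among the types as evenly as possible, and let $t(i)$ be the type of item $i$. For $x\in\{0,1\}^k$, let $z(x)$ count the selected items of each type. Put $\lambda:=1/(d+1)$ and $q:=10n_0$. Let $h$ be uniform on the list $\pm h^1,\dots,\pm h^{N_0}$, and define

$$W_i:=10+\lambda\Big[(\Lambda^{\mathsf T}h)_{t(i)}-\frac{\langle h,b\rangle}{n_0}\Big].$$

This gives $2N_0\le k^\rho$ scenarios in $[9,11]^k$, constructed independently of the rewards.

*Step 3: the objective.* Put $u(x):=\Lambda z(x)-b\|x\|_1/n_0$. The excess weight is

$$X(x):=\langle W,x\rangle-q=10(\|x\|_1-n_0)+\lambda\langle h,u(x)\rangle .$$

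Write $r_i=20-U_i$. Since $4X^+=2|X|+2X$ and $h$ is symmetric, the objective in (4.1) equals $20n_0-\mathcal L(x)$, where

$$\mathcal L(x):=\langle U,x\rangle+2\,\mathbb E_h|X(x)| .$$

The symmetry of $h$ and (4.3) also give

$$\mathbb E_h|X(x)|\ge\max\Big\{10\big|\|x\|_1-n_0\big|,\ \frac\lambda4\|u(x)\|\Big\}.$$

Since $\|b\|\le n_0$ and $U\ge0$, it follows that, when (4.3) holds,

$$\|\Lambda z(x)-b\|\le\|u(x)\|+\big|\|x\|_1-n_0\big|\le\frac3\lambda\,\mathcal L(x). \tag{4.4}$$

*Step 4: the decision.* Suppose that the formula is satisfiable. For each of the $n_0$ types in a fixed 0–1 solution from Step 1, select the item with the smallest $U_i$. The resulting solution has $X\equiv0$.

The minimum of $j$ of the variables $U_i$ has mean $10k^{-\zeta}/(j+1)$. Each type has $j$ items with $j+1\ge k/(13n)$. So the expectation of $\mathcal L$ at this solution is at most

$$4n\cdot\frac{130n}{k^{1+\zeta}}\le520\,C_0^{-3/2}\sqrt n ,$$

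because $k^{1+\zeta}\ge k^{3\rho/2}\ge(C_0n)^{3/2}$. With probability at least $0.9$, therefore, $\min_x\mathcal L(x)\le5200\,C_0^{-3/2}\sqrt n$. Choose $C_0$ so that $15600\,C_0^{-3/2}<\lambda\sqrt\delta$.

Run the algorithm, and accept the formula if its output satisfies $\|\Lambda z(x)-b\|<\sqrt{\delta n}$. By (4.4), a satisfiable formula is accepted with probability at least $0.5-0.1-0.1=0.3$. By (4.2), a formula of the other kind is never accepted. A constant number of repetitions thus decides gap satisfiability in time $2^{O(n^{1-\nu/\rho})}$, contradicting rETH. □

### 4.2. Complexity as a function of the number of scenarios

**Corollary 4.2.** *Fix a rational $\rho>0$. Consider* (4.1) *with independent rewards uniform on $(10,20)$ and with at most $k^\rho$ listed, equally likely scenarios in $[9,11]^k$. It can be solved exactly, with probability $1-O(1/k)$, in time*

$$2^{k^{\min\{\rho,\,2/3\}+o(1)}}.$$

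*Under rETH, the exponent $\min\{\rho,2/3\}$ cannot be lowered.*

*Proof.* The lower bound is Theorem 4.1 with $\zeta=0$ and with $\min\{\rho,2/3\}$ in place of $\rho$. For $\rho\ge2/3$, the upper bound is Theorem 3.2 with $\alpha=1/k$.

For $\rho<2/3$ we use the rounding argument of [2]. Round the rewards and weights to multiples of $1/(10k^3)$. This changes every objective value by less than $1/(2k^2)$. As in the proof of Theorem 3.2, find one solution for each attainable vector consisting of the rounded total reward and the rounded total weights in all scenarios. This takes time $\exp(O(k^\rho\log k))$.

The solution found for the vector of $x^*$ is within $k^{-2}$ of optimal. By (2.1) it equals $x^*$ with probability $1-O(1/k)$. Evaluating all candidates identifies it. □

## 5. Conclusion

Under perturbed linear costs and a Lipschitz condition, many small scenario problems can replace one large problem, provided that they search different cells of the feasible set. The logarithm of the number of cells needed is about $L\Phi/\sqrt N$. For feasible sets with exact-weight algorithms, balancing this against the cost of $N$ scenarios gives the exponent $(L\Phi)^{2/3}$. For the stochastic knapsack problem, and under rETH, no other method has a smaller exponent.

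The results have limits. The constants are large and were not optimized, and we make no claim about practical performance. The algorithm returns the optimal solution with high probability but does not certify it. The upper bounds use unimodality of the cost densities. The hard knapsack instances have dependent weights, so Theorem 4.1 says nothing about the independent normal weights used in the experiments of [14]. It would be useful to know whether most cells can be discarded by bounding, so that the partition could serve as a branching rule.

## References

[1] F. Barahona and W. R. Pulleyblank, *Exact arborescences, matchings and cycles*, Discrete Appl. Math., 16 (1987), pp. 91–99.

[2] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[3] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari, *On the integrality gap of binary integer programs with Gaussian data*, arXiv:2012.08346, 2020.

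[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] M. Charikar, A. Newman, and A. Nikolov, *Tight hardness results for minimizing discrepancy*, in Proceedings of SODA, 2011.

[6] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu, *Sample complexity of stochastic optimization with integer variables*, arXiv:2605.07239, 2026.

[7] A. De, *Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack*, arXiv:1712.00918, 2017.

[8] S. S. Dey, Y. Dubey, and M. Molinaro, *Branch-and-bound solves random binary IPs in polytime*, arXiv:2007.15192, 2020.

[9] S. S. Dey, M. Molinaro, and J. Xu, *Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs*, arXiv:2604.23383, 2026.

[10] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007), article 12.

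[11] M. P. Friedlander, *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584, 2026.

[12] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp. 84–106.

[13] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[14] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12 (2001), pp. 479–502.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[16] J. Li and W. Yuan, *Stochastic combinatorial optimization via Poisson approximation*, arXiv:1211.1149, 2012.

[17] A. Maurer, *A vector-contraction inequality for Rademacher complexities*, in Algorithmic Learning Theory, Springer, 2016, pp. 3–17.

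[18] S. Mendelson, *Learning without concentration*, J. ACM, 62 (2015), article 21.

[19] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[20] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci., 43 (1991), pp. 425–440.

[21] N. Ta-Shma, *A simple proof of the isolation lemma*, Electronic Colloquium on Computational Complexity, TR15-080, 2015.

[22] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci., 47 (1986), pp. 85–93.

[23] R. A. Vitale, *The Wills functional and Gaussian processes*, Ann. Probab., 24 (1996), pp. 2172–2178.
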